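\documentclass{llncs}
\usepackage{amssymb,amsmath,framed}
\newcommand{\bF}{{\mathbb F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\SD}{\mathsf{SD}}
\newcommand{\hash}{\mathsf{hash}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\Bad}{\mathsf{Bad}}

\begin{document}
\title{Key Agreement over Partially Corrupted Channels When the Adversary Can Save Her Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Safavi-Naini and Wang studied key agreement against an adversary who, in each round, reads a fraction $\rho_r$ of the symbols, writes to a fraction $\rho_w$, and touches a fraction $\rho$ altogether. We ask what interaction is worth when these limits apply only to the whole conversation. We answer this for protocols with a fixed speaking order, no abort, and an alphabet that may grow with the length. If $\rho+\rho_w<1$, the secret key capacity is
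\[
\max\{1-\rho_r-\rho_w,\ 1-\rho-\rho_w/2\}.
\]
Otherwise it is the one-way capacity $\max\{0,1-\rho_r-\rho_w\}$. The gain from interaction is governed by the product of the number of rounds $\ell$ and the disagreement probability $\delta$. With these fixed, the term $\rho_w/2$ becomes $\frac{\rho_w}{2}(1+\frac1{\delta\ell})$, up to an additive $O(1/\ell)$. Interaction gains nothing if the error must be negligible, and yet it can increase the rate by an arbitrarily large factor if the error need only tend to zero. The upper bounds hold for all alphabets. For fixed $\ell$, $\delta$ and gap to the rate bound, the construction uses an alphabet of polynomial size.
\end{abstract}

\section{Introduction}

Two parties without correlated randomness cannot agree on a secret key if an unbounded adversary hears everything they say \cite{Mau93}. Safavi-Naini and Wang \cite{SW16} showed that a channel which the adversary controls only in part is a sufficient resource. Their adversary, Eve, reads at most a fraction $\rho_r$ of each protocol message and adds errors to at most a fraction $\rho_w$. The symbols that she reads or writes make up at most a fraction $\rho$. They bound the key rate by $1-\rho$, and give a three-round protocol of this rate when $\rho_r+2\rho_w<1+\rho$. A single message achieves
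\[
R_1=\max\{0,\,1-\rho_r-\rho_w\}
\]
by using an adversarial wiretap (AWTP) code \cite{WS16}.

The three-round protocol ends with two short messages that settle which symbols arrived correctly. Under a per-round budget, Eve cannot destroy a message however short it is. Safavi-Naini and Wang mention a stronger adversary who has one budget for the whole protocol, and leave her aside. That adversary can erase short messages at almost no cost, and she can erase the end of any conversation. To our knowledge, nothing beyond the bounds $R_1$ and $1-\rho$ was known against her. Our question is:
\begin{quote}
{\em When Eve can save her budget, can a conversation produce more key than a single message? If so, how much more, and at what price in rounds and reliability?}
\end{quote}

\subsection{Our work}

\noindent{\em Models and definitions.}
We keep the three parameters and the strong reliability requirement of \cite{SW16}, and count Eve's actions over all $n$ channel uses. The speaking order is fixed in advance, neither party may abort, and the alphabet may depend on $n$. We write $\sfC$ for the capacity with vanishing error and any number of rounds. We write $\sfC(\ell,\delta)$ for the capacity with at most $\ell$ rounds and disagreement probability at most $\delta$. In both cases the leakage must vanish.

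\medskip
\noindent{\em Rates and impossibility results.}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\rho_w>0$ and $\max\{\rho_r,\rho_w\}\le\rho\le\min\{1,\rho_r+\rho_w\}$. Let $\ell\ge1$ and $0<\delta<1/2$. In the model above:
\begin{enumerate}
\item[(i)] If $\rho+\rho_w\ge1$, then $\sfC=\sfC(\ell,\delta)=R_1$.
\item[(ii)] If $\rho+\rho_w<1$, then
\begin{align}
\sfC&=\max\Big\{R_1,\ 1-\rho-\frac{\rho_w}{2}\Big\},\label{eq:C}\\
\sfC(\ell,\delta)&=\max\Big\{R_1,\ 1-\rho-\frac{\rho_w}{2}\Big(1+\frac1{\delta\ell}\Big)\Big\}\pm O(1/\ell),\label{eq:Cld}
\end{align}
where the implied constant depends only on $\rho$ and $\rho_w$.
\item[(iii)] A family with $\ell_n$ rounds, vanishing leakage, and error $\delta_n\to0$ has rate at most $R_1$ if $\limsup\delta_n\ell_n\le1$.
\end{enumerate}
The upper bounds hold for every choice of alphabets. For fixed $\ell$ and $\delta$, the lower bounds on $\sfC(\ell,\delta)$ are approached within any constant using alphabets of size $n^{O(1)}$.
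\end{theorem}

Consider $\rho_r=\rho_w=\rho<1/2$, where Eve has full control of a fraction $\rho$ of the symbols. One message achieves $1-2\rho$, and the rate under per-round budgets is $1-\rho$. Under a total budget the capacity is exactly halfway, $1-3\rho/2$. It tends to $1/4$ as $\rho$ increases to $1/2$, and it is $0$ at $\rho=1/2$. Since $\ell_n\le n$, part (iii) shows that requiring error at most $1/n$ brings the rate back to $1-2\rho$.

\medskip
\noindent{\em Construction.}
Alice opens with one long message. Roughly the last $\rho_wn$ symbols are then divided into short exchanges. Bob's symbols carry no key material: they report what he has received, and they make silencing him expensive. Alice answers an apparent acknowledgement with fresh randomness, and otherwise sends parity checks. Each exchange therefore either adds key material or costs Eve symbols that tell her nothing about the key. A secret random cutoff determines how many exchanges are used.

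The main difficulty is that the parties have no authentication key, and near the threshold Eve can impersonate Bob for much of the protocol. We show that genuine reports can be recognized afterwards, and that Alice can safely act on forged ones in the meantime.

\subsection{Motivation and applications}

A per-round budget describes a limit on Eve's hardware. A total budget describes a resource that she can store, such as energy or a number of packet interceptions. It is also the usual convention in interactive coding \cite{BR11}. A protocol that is secure under a total budget does not rely on Eve spreading her effort in step with its rounds. Theorem~\ref{thm:main} gives the cost of this guarantee.

\subsection{Relation to previous work}

\noindent{\bf Adversary model.}
The closest works are \cite{SW16} and \cite{WS16}. With an authenticated public channel, the rate $1-\rho$ is achievable in three rounds \cite{WS14}. Zhang et al.\ \cite{ZKBJS15} find capacities of multipath networks against limited-view adversaries, with optional feedback that is passive and uncorrupted. Here the feedback counts towards the rate, and Eve can read, erase and forge it. Chan, Cai and Grant \cite{CCG09} use a total corruption budget and show that interaction helps in agreeing on a common value. Their adversary sees every symbol, there is no secrecy requirement, and their main results are inner bounds.

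\medskip
\noindent{\bf Coordinated attack.}
Varghese and Lynch \cite{VL96} showed that randomized coordinated attack over unreliable links has optimal disagreement probability of order $1/\ell$. We borrow two ideas from that problem: removing last messages one at a time, and comparing levels of knowledge with a hidden random threshold. That problem concerns one bit, and its adversary drops messages without a budget and cannot forge them.

\medskip
\noindent{\bf Other works.}
Our second upper bound connects copies of the parties in a cycle, in the manner of Fischer, Lynch and Merritt \cite{FLM86} and of the simulation arguments for secure message transmission \cite{DDWY93}. Finding correctly received symbols by hashing them afterwards comes from \cite{WS14,SW16}. Pruning a decoded list with a short secret key appears in \cite{Lan04}. Tradeoffs between rounds and communication for key generation from correlated sources, over an authenticated channel, are studied in \cite{LCV16,BGGS18}.

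\section{Definitions}

\subsection{Channel model}

The alphabet $\Sigma$ is a finite abelian group with $|\Sigma|\ge2$. A protocol has $n$ {\em slots}, numbered in time order, each carrying one symbol. Each slot belongs to Alice or to Bob, and this assignment is fixed in advance. A {\em round} is a maximal interval of slots with the same owner. The owner computes the symbols of a round from its private coins and the symbols it has received. The parties' coins are independent.

\begin{definition}[Total-budget adversary]
Let $r=\lceil\rho_rn\rceil$, $w=\lceil\rho_wn\rceil$ and $t=\lceil\rho n\rceil$. In each round Eve reads some of its slots and adds errors to some of its slots, adaptively and in any order. The sets $S_r,S_w\subseteq[n]$ of all read and all written slots must satisfy
\[
|S_r|\le r,\qquad |S_w|\le w,\qquad |S_r\cup S_w|\le t.
\]
Slots in $S=S_r\cup S_w$ are {\em touched}. Eve's view $Z$ consists of her coins and the symbols she reads.
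\end{definition}

Throughout, the parameters are as in Theorem~\ref{thm:main}, so $w\ge1$ and $\max\{r,w\}\le t\le\min\{n,r+w\}$. Eve {\em jams} a slot by adding a uniform error, which makes the received symbol uniform and independent of the past. She can {\em replace} a symbol by one of her choice by both reading and writing its slot.

\subsection{Key agreement protocols}

After the last round, Alice and Bob output $K_A,K_B\in\cK$ as functions of their coins and received symbols. The {\em rate} is $\log|\cK|/(n\log|\Sigma|)$. The following requirements are those of \cite{SW16}, with secrecy averaged over Eve's view and required of both keys.

\begin{definition}
A protocol is an {\em $(\epsilon,\delta)$-SKA protocol} if it has the following properties against every total-budget adversary.
\begin{enumerate}
\item Correctness: if Eve writes nothing, then $K_A=K_B$ with probability one.
\item Secrecy: $\SD((K,Z),(U,Z))\le\epsilon$ for $K\in\{K_A,K_B\}$, where $U$ is uniform on $\cK$ and independent of $Z$.
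\item Strong reliability: $\Pr[K_A\ne K_B]\le\delta$.
\end{enumerate}
\end{definition}

\begin{definition}
A {\em family} has one $(\epsilon_n,\delta_n)$-SKA protocol for each large $n$, over an alphabet $\Sigma_n$, with $\epsilon_n\to0$. Its rate is the lower limit of the rates of its members. $\sfC$ is the supremum of the rates of families with $\delta_n\to0$. $\sfC(\ell,\delta)$ is the supremum over families with at most $\ell$ rounds and $\delta_n\le\delta$.
\end{definition}

\section{Rate Bounds}

Both bounds use two standard facts.

\begin{lemma}\label{le:basic}
(a) Suppose that an initial interval of slots is not written, and let $\Pi$ be its content. Given $\Pi$, the coins of Alice and Bob are independent.

(b) Suppose that against some adversary one party's key lies, with probability at least $p$, in a set of at most $|\Sigma|^x$ values determined by $Z$. Then $(p-\epsilon)|\cK|\le|\Sigma|^x$.
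\end{lemma}

\begin{proof}
The event $\Pi=\pi$ is the intersection of a condition on Alice's coins and a condition on Bob's coins, which gives (a). The variable $U$ lies in the set with probability at most $|\Sigma|^x/|\cK|$, which gives (b). \qed
\end{proof}

\subsection{Rate, rounds and reliability}

\begin{theorem}\label{thm:chain}
Consider an $(\epsilon,\delta)$-SKA protocol with at most $\ell$ rounds. Let $g\ge0$ be an integer such that $\gamma=1-\epsilon-(2g+2)\delta>0$. Then
\[
\log_{|\Sigma|}(\gamma|\cK|)\le\max\Big\{0,\ n-r-w,\ n-t-\frac w2\Big(1+\frac{2g}{\ell+1}\Big)\Big\}.
\]
\end{theorem}

\begin{proof}
Let $T$ be the set of the last $w$ slots, and let $\Pi$ be the content of the first $n-w$ slots. We show that Eve can make the key a function of $\Pi$ by jamming at most half of $T$.

{\bf Step 1: the jammed set.}
One party, say Bob, owns at most $w/2$ slots of $T$. They lie in at most $(\ell+1)/2$ rounds. Spare the $g$ rounds that contain the most of them (all rounds, if there are fewer), and let $J$ be the set of Bob's remaining slots in $T$. Then
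\begin{equation}\label{eq:J}
J=\emptyset\qquad\text{or}\qquad |J|\le\frac w2\Big(1-\frac{2g}{\ell+1}\Big).
\end{equation}
List $T\setminus J$ in time order and cut the list at each change of owner. This gives groups $T_1,\dots,T_\mu$ with $1\le\mu\le2g+1$.

{\bf Step 2: a chain of executions.}
For $0\le i\le\mu$, let $\cE_i$ be the execution in which Eve jams $J\cup T_{i+1}\cup\dots\cup T_\mu$ and does nothing else. Each of these adversaries is within budget. Couple the executions by using the same coins for the parties, and by letting slot $j$ deliver the same uniform symbol whenever it is jammed.

The executions $\cE_{i-1}$ and $\cE_i$ coincide before the first slot of $T_i$. Every later slot addressed to the owner of $T_i$ is jammed in both. Hence the owner of $T_i$ outputs the same key in both.

In $\cE_0$ all of $T$ is jammed, so the two keys are independent given $\Pi$, by Lemma~\ref{le:basic}(a). Let $K$ be the key of the owner of $T_1$ in $\cE_0$, and let $f(\Pi)$ be its most likely value given $\Pi$. Conditional independence gives
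\[
\Pr[K=f(\Pi)]\ge\Pr[K_A=K_B\text{ in }\cE_0]\ge1-\delta.
\]
If $K=f(\Pi)$ and the parties agree in each of $\cE_1,\dots,\cE_\mu$, then both keys in $\cE_\mu$ equal $f(\Pi)$. This has probability at least $1-(2g+2)\delta$.

{\bf Step 3: reading.}
Let Eve jam $J$ and read the first $r'=\min\{n-w,\,r,\,t-|J|\}$ slots. She is within budget, and the parties see the execution $\cE_\mu$. Her view leaves at most $|\Sigma|^{n-w-r'}$ possibilities for $f(\Pi)$. Now
\[
n-w-r'=\max\{0,\ n-r-w,\ n-t-w+|J|\},
\]
and the last term is at most the second if $J=\emptyset$. Lemma~\ref{le:basic}(b) and (\ref{eq:J}) complete the proof. \qed
\end{proof}

\begin{remark}
Suppose that $K_A$ depends only on Alice's coins, as when she transmits a message. The argument for $\cE_0$, applied to $K_A$, gives $\Pr[K_A=f(\Pi)]\ge1-\delta$. This event does not depend on what happens in $T$, so Eve need not jam, and the rate is at most $R_1$ for every fixed $\delta<1$. The gain in Theorem~\ref{thm:main} is thus specific to key agreement.
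\end{remark}

\subsection{The region where interaction does not help}

\begin{theorem}\label{thm:cycle}
If $t+w\ge n$, then every $(\epsilon,\delta)$-SKA protocol, with any number of rounds, satisfies $(1-\epsilon-\delta)|\cK|\le|\Sigma|^{\max\{0,n-r-w\}}$.
\end{theorem}

\begin{proof}
If $r>n-w$, decrease $r$ to $n-w$. Put $x=n-r-w\ge0$. From $n\le t+w\le r+2w$ we get $x\le w$. Since also $x\le n-w$, we have $2x\le n$.

{\bf Step 1: a partition of the slots.}
Let $T$ be the shortest final interval in which some party owns $x$ slots. Say that this party is Bob. Alice then owns $x'\le x$ slots of $T$. Put $w'=w-x'\ge0$ and $y=\min\{r,w'\}$. There are $r+w'$ slots before $T$. Divide them into consecutive intervals $V_0,V_1,V_2,V_3$ of sizes $r-y$, $y$, $y$ and $w'-y$.

{\bf Step 2: an experiment with four parties.}
Run copies $A_1,B_1$ of Alice and Bob undisturbed on $V_0$, with transcript $\Pi$. Create $A_2$ and $B_2$ by independently sampling Alice's and Bob's coins conditioned on $\Pi$. By Lemma~\ref{le:basic}(a), the four coin strings are independent given $\Pi$. Continue as follows.
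\begin{itemize}
\item On $V_1$, connect $A_1$ with $B_1$, and $A_2$ with $B_2$.
\item On $V_2$, connect $A_2$ with $B_1$, and $A_1$ with $B_2$.
\item On $V_3$, give every receiver an independent uniform symbol.
\item On $T$, give $B_1$ uniform symbols, and deliver his symbols to both $A_1$ and $A_2$. The copy $B_2$ takes no further part.
\end{itemize}

The pair $(A_1,B_1)$ is distributed as in an execution against the following adversary $Adv_1$. She reads $V_0$ and samples $A_2,B_2$ herself. On $V_2$ she reads each symbol, passes it to her copy of the receiver, and replaces it by the symbol from her copy of the sender. She jams $V_3$ and Alice's slots in $T$. She reads $r$ slots and writes $w$ slots. The number she touches is
\[
r+w-y=\max\{w,\,r+x'\}\le\max\{w,\,n-w\}\le t.
\]
In the same way, $(A_2,B_1)$ is distributed as in an execution against an adversary $Adv_2$, who samples $A_1,B_2$ and acts on $V_1$ in place of $V_2$.

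{\bf Step 3: the bound.}
By reliability against $Adv_2$, the keys of $B_1$ and $A_2$ agree with probability at least $1-\delta$. The key of $A_2$ is determined by the view of $Adv_1$ and the $x$ symbols that $B_1$ sends in $T$. Apply Lemma~\ref{le:basic}(b) to $Adv_1$ and Bob's key. \qed
\end{proof}

\section{Construction}

\subsection{Cryptographic primitives}

Let $q>n$ be a prime.

\subsubsection{Hashing and authentication.}
For $H\in\bF_q^d$ let $\hash_a(H)=\sum_{i=1}^dH_ia^i$. If $H\ne H'$, then $\hash_a(H)-\hash_a(H')$ takes any given value for at most $d$ choices of $a$. The {\em tag} of $H$ under the key $(a,b)\in\bF_q^2$ is $\hash_a(H)+b$.

\subsubsection{Masked polynomials.}
Reserve $u_0$ points of $\bF_q$, and let $\Omega$ be the set of the other points. To {\em store} a vector of $\bF_q^{u_0}$ with {\em mask length} $M$, choose uniformly a polynomial of degree less than $u=u_0+M$ whose values at the reserved points form this vector. By interpolation, its values at up to $M$ distinct points of $\Omega$ are uniform and independent, whatever vector is stored. This remains true if the points are chosen adaptively.

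\subsubsection{AWTP codes.}
We use the following result of Wang and Safavi-Naini.

\begin{proposition}[\cite{WS16}]\label{pr:awtp}
Fix $\sigma_r+\sigma_w<1$ and $\xi>0$. For all large $N$ there is a randomized code of length $N$ and rate at least $1-\sigma_r-\sigma_w-\xi$, with symbols of $\Theta(\log N)$ bits, that has the following property. If an adaptive adversary reads at most $\sigma_rN$ symbols and adds errors to at most $\sigma_wN$, then her view is independent of the message, and each message is decoded correctly with probability $1-o(1)$.
\end{proposition}

A constant number of independent codewords sent in parallel keep both guarantees. So any message of $O(N\log N)$ bits can be sent with symbols of $O(\log N)$ bits. The codewords lie in a folded Reed--Solomon code of distance greater than $\sigma_wN$, so we may assume that an unmodified codeword is always decoded correctly.

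\subsubsection{List decoding.}
Take a Reed--Solomon code of length $h$ and dimension $\lfloor h/(4L^2)\rfloor$. Fewer than $2L$ codewords agree with a given word in at least $h/L$ places. Otherwise inclusion--exclusion would give $h\ge2h-\binom{2L}{2}h/(4L^2)>h$.

\subsubsection{Extraction.}
We need one linear map that works for many subspaces.

\begin{lemma}\label{le:ext}
Let $\mathcal W$ be a family of fewer than $q^h$ subspaces of $\bF_q^n$. For every $k\ge1$ there is a matrix $G_k\in\bF_q^{k\times n}$ that maps each $W\in\mathcal W$ with $\dim W\ge k+h$ onto $\bF_q^k$.
\end{lemma}

\begin{proof}
A uniform matrix $G$ fails on $W$ only if $yG$ annihilates $W$ for some $y\ne0$. This has probability at most $q^{k-\dim W}\le q^{-h}$. Take a union bound. \qed
\end{proof}

\subsection{An interactive protocol with strong reliability}

\begin{theorem}\label{thm:prot}
Fix integers $L\ge3$ and $m\ge1$, and a constant $\xi>0$. Suppose that
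\[
\rho+\frac{2L+1}{2L-3}\,\rho_w<1\qquad\text{and}\qquad R=1-\rho-\frac{L+m+3}{2L-3}\,\rho_w>0.
\]
For all large $n$ there is an $(o(1),\frac1{2m}+o(1))$-SKA protocol with $2L+1$ rounds and rate at least $R-\xi$, over an alphabet of size $n^{O(1)}$.
\end{theorem}

\noindent{\bf Schedule.}
Put
\[
h=\lceil w/(2L-3)\rceil,\qquad P=[n-2Lh],\qquad k=n-t-(L+m+3)h.
\]
Then $h=\Theta(n)$ and $k/n\to R$. For large $n$,
\begin{equation}\label{eq:par}
2Lh\ge w+3h,\qquad |P|>t+h,\qquad\text{and hence}\qquad n>t+w+4h.
\end{equation}
Round $0$, the {\em opening}, belongs to Alice and occupies $P$. It is followed by $L$ {\em exchanges}. Each consists of a round of $h$ slots from Bob and then a round of $h$ slots from Alice. For a round $p\in\{1,\dots,2L\}$, let $\pre(p)$ be the set of slots in earlier rounds. Let $\post(p)$ be the set of slots in later rounds {\em of the same owner}. The alternation gives
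\begin{equation}\label{eq:bal}
|\pre(p)|+2|\post(p)|\ge n-2h.
\end{equation}

\medskip
\noindent{\bf Symbols.}
Fix a prime $q\in[n^3,2n^3]$ and a large constant $s$. The symbol in slot $j$ consists of a {\em body} $F_j$ and a {\em control symbol}. The body is a masked polynomial with mask length $M=2L(2L+1)$, sent as its coefficient vector. It stores a {\em payload} in $\bF_q^{s+1}$ and fresh uniform keys $(a_{j,p},b_{j,p})$ for $p=1,\dots,2L$. Each party has a {\em copy} of each past body, namely the one it sent or received. A slot is {\em intact} if the two copies are equal.

Bob's payloads are zero. Alice draws a uniform $n\times(s+1)$ matrix $X$ over $\bF_q$, with rows $X_j$ and columns $X^{(0)},\dots,X^{(s)}$. She also keeps a set $Y\subseteq P$, initially empty. Each of her rounds is either {\em fresh} or {\em parity}, and her payload in slot $i$ is
\[
X_i\quad\text{(fresh)},\qquad\qquad \sum_{j\in P\setminus Y}\frac{X_j}{i-j}\quad\text{(parity)}.
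\]
The matrix $(1/(i-j))_{i\notin P,\,j\in P}$ is a Cauchy matrix, so all its square submatrices are invertible. Thus any $x$ parity payloads with the same $Y$ recover any $x$ missing rows indexed by $P\setminus Y$, given the other such rows.

\medskip
\noindent{\bf Control symbols of the opening.}
Alice draws $\alpha_0\in\Omega$ uniformly. She encodes $(\alpha_0,(F_j(\alpha_0))_{j\in P})$ with an AWTP code of length $|P|$ that tolerates $t'=t-(L-1)h$ reads and $w'=w-(L-1)h$ writes. By (\ref{eq:par}) we have $t'+w'<|P|-2h$, so Proposition~\ref{pr:awtp} applies. Eve may exceed these limits, but Bob will use the code only when she has not.

\medskip
\noindent{\bf Control symbols of round $p\ge1$.}
Each party keeps a {\em record} of each round after the opening. It is a set of reports, defined below. The sender of round $p$ draws $\alpha_p\in\Omega$ uniformly, and forms a {\em report} $H_p$ containing:
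\begin{itemize}
\item $\alpha_p$ and the values $F_j(\alpha_p)$, $j\in\pre(p)$, computed from its own copies;
\item the image under $\hash_{\alpha_p}$ of its record of each round $1,\dots,p-1$;
\item if the sender is Alice, the type and the set $Y$ of each of her rounds up to and including $p$.
\end{itemize}
Reports are padded to a common length $d=O(n)$. For each $j\in\pre(p)$ the sender computes the tag $\tau_j$ of $H_p$ under the key $(a_{j,p},b_{j,p})$ in its copy of $F_j$. The control symbols are the Reed--Solomon encoding of $(H_p,(\tau_j)_j)$. An extension of $\bF_q$ of constant degree suffices for this. The sender's record of round $p$ is $\{H_p\}$.

The receiver lists all pairs $(H,(\tau_j)_j)$ whose encodings agree with the received control symbols in at least $h/L$ places. It discards malformed pairs, including those whose point $\alpha$ is outside $\Omega$. The others are the {\em candidates}. Using its own copies, the receiver computes for each candidate
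\[
I=\{j\in\pre(p):\ F_j(\alpha)\text{ equals the value reported in }H\}.
\]
The candidate is
\begin{itemize}
\item {\em consistent} if, for every $j\in I$, $\tau_j$ is the tag of $H$ under the round-$p$ key in the receiver's copy of $F_j$;
\item an {\em acknowledgement} if it is consistent and $|\pre(p)\setminus I|\le w$;
\item {\em credible} if it is consistent and $|\pre(p)\setminus I|+|\post(p)|\le w+h$.
\end{itemize}
The receiver's record of round $p$ is the set of reports of the consistent candidates.

A candidate is {\em true} if $H=H_p$, and {\em false} otherwise. Round $p\ge1$ is {\em good} if it has a true consistent candidate, that is, if its two records intersect. An exchange is {\em live} if both of its rounds are good. Informally, a candidate is credible if the write budget would allow it to be the last genuine report that its receiver hears.

\medskip
\noindent{\bf Matrices.}
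Let $\mathcal W$ consist of the subspaces of $\bF_q^n$ of the following form. Choose a set $Y$ for each of Alice's last $L$ rounds, a set of slots in those rounds, and a subset of $[n]$. Take the vectors supported on this subset that are annihilated by the parity forms of the chosen slots. Then $|\mathcal W|\le2^{(L+2)n}<q^h$ for large $n$. Fix $G_1$ and $G_k$ as in Lemma~\ref{le:ext}. For $J\subseteq[n]$, write $X^{(i)}_J$ for the column $X^{(i)}$ with its entries outside $J$ set to zero.

\begin{framed}
\begin{center}{\bf Key agreement against a total-budget adversary}\end{center}

\noindent{\bf Communication.} Alice sends a fresh opening. In each exchange Bob sends his round. If Alice finds an acknowledgement among its candidates, she picks one, sets $Y=I\cap P$, and sends a fresh round. Otherwise she keeps $Y$ and sends a parity round.

\medskip
\noindent{\bf Key derivation.} Each party does the following. If a step cannot be carried out, it outputs a fixed key.
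\begin{enumerate}
\item {\em History.} Find the last round $p$ addressed to you that has a credible candidate, and pick such a candidate. Declare $p$ good, and declare later rounds addressed to you not good. Declare $j\in\pre(p)$ intact iff $j\in I$. Declare a round in $\{1,\dots,p-1\}$ good iff its hashed record in the report meets your own record, hashed at the same point.

If there is no such $p$, declare all rounds addressed to you after the opening not good. In that case Bob decodes the control symbols of the opening and checks that the decoded point is in $\Omega$. He declares $j\in P$ intact iff his copy of $F_j$ takes the decoded value there.

The remaining steps use these declarations.

\item {\em Base.} Let $p^*$ be Alice's last good round that precedes all good rounds of Bob, or $0$ if there is none. Let $Y^*$ be the value of $Y$ in round $p^*$. Let $D$ consist of the intact slots in $P$ and in Alice's rounds before $p^*$. Regarding payloads as linear forms in the rows of $X$, put
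\[
J_0=\{j\in P\setminus Y^*:\ X_j\text{ is in the span of the payloads of }D\}.
\]
If Bob has no good round, Alice instead puts $J_0=P\setminus Y$ with her final $Y$.

\item {\em Level.} Let $N$ be the number of live exchanges. Let $N'$ be the number of live exchanges before the one containing Bob's last good round, or $0$ if he has none. Alice's level is $\lambda_A=2N'+1$, and Bob's is $\lambda_B=\min\{2N,2L-1\}$.

\item {\em Cutoff.} Regard $\theta=G_1X^{(0)}_{J_0}$ as an integer in $[0,q)$. Let $c$ be the largest integer that is at most your level and congruent to $\theta$ modulo $2m$. Put $e=\max\{0,\lfloor c/2\rfloor-1\}$.

\item {\em Key.} Let $J$ consist of $J_0$ and Alice's intact slots in the first $e$ live exchanges. Output $(G_kX^{(1)}_J,\dots,G_kX^{(s)}_J)\in\bF_q^{ks}$.
\end{enumerate}
\end{framed}

\noindent{\bf Recovering the history.}
Let $\Bad$ be the event that one of the following happens.
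\begin{enumerate}
\item[(B1)] For some $p\ge1$, two unequal copies of a body in $\pre(p)$ agree at $\alpha_p$, or two unequal reports in the records of an earlier round have the same hash at $\alpha_p$.
\item[(B2)] For some $p\ge1$ and $j\in\pre(p)\setminus S$, a false candidate of round $p$ has a valid tag $\tau_j$.
\item[(B3)] At least $(L-1)h$ slots outside $P$ are written, and either the control symbols of the opening decode incorrectly or two unequal copies of a body in $P$ agree at $\alpha_0$.
\end{enumerate}

\begin{lemma}\label{le:bad}
$\Pr[\Bad]=o(1)$, uniformly over adversaries. If Eve writes nothing, $\Bad$ does not occur.
\end{lemma}

The proof is in Appendix~\ref{ap:bad}.

\begin{lemma}\label{le:hist}
Outside $\Bad$, the following hold.
\begin{enumerate}
\item[(a)] For a true candidate of round $p$, the set $I$ is the set of intact slots of $\pre(p)$. In particular, a good round of Bob is followed by a fresh round.
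\item[(b)] A round $p\ge1$ that is not good has fewer than $h/L$ unwritten slots.
\item[(c)] For a false consistent candidate, $I\subseteq S$.
\item[(d)] The candidates picked in Step 1 are true, and all declarations are correct.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim of (a) holds because (B1) does not occur. At most $w$ slots are not intact, so a true consistent candidate is an acknowledgement. This gives the second claim.

For (b), suppose that at least $h/L$ slots of the round are unwritten. Then the pair that was sent is a candidate. By (a), both parties hold the same keys for each $j\in I$, so this candidate is consistent. Part (c) holds because (B2) does not occur.

For (d), fix a party. Let $p\ge1$ be a round addressed to it, such that no later round addressed to it is good. By (b), all but at most $h$ slots of $\post(p)$ are written. By (a), a true consistent candidate of round $p$ is therefore credible. Suppose that a false candidate of round $p$ were credible. By (c) and the definition of credibility,
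\[
|I|+|\post(p)|\le t+h,\qquad |\pre(p)|-|I|+|\post(p)|\le w+h.
\]
Adding these and using (\ref{eq:bal}) gives $n\le t+w+4h$, contrary to (\ref{eq:par}).

It follows that the party finds a credible candidate iff some round addressed to it is good. If it does, it selects the last such good round and a true candidate. Its declarations are then correct by (a) and the absence of (B1).

If Bob finds no credible candidate, then by (b) at least $(L-1)h$ of Alice's slots outside $P$ are written. His declarations about $P$ are correct because (B3) does not occur. \qed
\end{proof}

The next lemma shows why forged acknowledgements do no harm. They make Alice give up only slots that Eve has already touched, and they leave enough parity slots to protect the rest.

\begin{lemma}\label{le:base}
Outside $\Bad$, both parties compute the same set $J_0$ and know $X_j$ for all $j\in J_0$. Moreover, $P\setminus S\subseteq J_0$.
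\end{lemma}

\begin{proof}
By Lemma~\ref{le:hist}(d), Bob knows all good rounds of Alice, the history before the last of them, and the intact slots of $P$. So he knows $p^*$, $Y^*$, $D$ and the linear forms of the slots in $D$. He can thus compute $J_0$ and its rows. The set $Y^*$ is empty or comes from an acknowledgement in a round that is not good. Hence $Y^*\subseteq S$ by Lemma~\ref{le:hist}(c). Since $P\setminus S\subseteq D$, we get $P\setminus S\subseteq J_0$.

If Bob has a good round, Alice knows the history before it and computes the same set. Suppose that he has none, and let $Y$ denote Alice's final set. We must show that Bob's set is $P\setminus Y$. An unwritten slot outside $D$ is not in $P$, and lies in round $p^*$ or in a round that is not good. By Lemma~\ref{le:hist}(b),
\begin{equation}\label{eq:D}
\text{at most $3h$ unwritten slots lie outside $D$.}
\end{equation}

{\em Case 1: Alice never finds an acknowledgement.} Then $Y=Y^*=\emptyset$, and all her rounds after the opening are parity rounds. By (\ref{eq:D}) and (\ref{eq:par}), $|D|\ge n-w-3h\ge|P|$. So $D$ has at least $|P\setminus D|$ parity slots, and $J_0=P$.

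{\em Case 2: the last acknowledgement that Alice picks is in round $p$.} It is false, so its set $I$ lies in $S$. Let $v$ be the number of untouched slots in $\pre(p)$. The set $\pre(p)\setminus I$ has at most $w$ elements, and contains both these $v$ slots and $P\setminus Y$. Hence at most $w-v$ slots of $P\setminus Y$ are touched, and the others are in $D$.

There are at least $n-t$ untouched slots in all. Of these, $v$ are in $\pre(p)$, at most $3h$ are outside $D$, and at most $h$ are slots of $D$ in the exchange containing $p$. So $D$ has at least
\[
n-t-v-4h>w-v\ge0
\]
slots in later exchanges. They are all parity slots for the final $Y$. In particular $p^*>p$, so $Y^*=Y$. These slots recover the missing rows indexed by $P\setminus Y$, and $J_0=P\setminus Y$. \qed
\end{proof}

\begin{lemma}\label{le:level}
Outside $\Bad$, both parties can carry out Steps 3--5, and $|\lambda_A-\lambda_B|\le1$. Each party's value $e$ satisfies $N-m-1\le e\le N$. If the parties obtain the same $c$, they output the same key.
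\end{lemma}

\begin{proof}
By Lemma~\ref{le:hist}(d), Bob knows $N$ and Alice knows $N'$. No exchange after the one containing Bob's last good round is live, so $N\in\{N',N'+1\}$. Also $N'\le L-1$. Therefore the levels differ by at most one, and each is at least $2N-1$. This gives $c\ge2N-2m$ and $e\ge N-m-1$.

Alice has $e\le N'$, and Bob has $e\le\max\{0,N-1\}$. So the first $e$ live exchanges end before the round that the party selected in Step 1, and the party knows their intact slots. Alice's rounds in these exchanges are fresh by Lemma~\ref{le:hist}(a). With Lemma~\ref{le:base}, the party knows $X_j$ for all $j\in J$. Equal values of $c$ give equal sets $J$. \qed
\end{proof}

\noindent{\bf Secrecy and reliability.}
We give Eve more information than she has. Let $Z^+$ consist of $Z$, the keys stored in all copies of bodies, the points $\alpha_p$, the coins of the AWTP encoder, and all evaluations of bodies that the parties make at points of $\Omega$. This determines all errors, control symbols, candidates and records. It therefore determines whether $\Bad$ occurs and the linear form of each of Alice's slots. Outside $\Bad$ it determines $J_0$, the live exchanges and both levels.

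\begin{lemma}\label{le:shift}
Fix a value of $Z^+$. Let $V$ be an $n\times(s+1)$ matrix whose columns are annihilated by the linear forms of Alice's slots in $S_r$. The conditional distribution of $X$ is invariant under $X\mapsto X+V$.
\end{lemma}

The proof is in Appendix~\ref{ap:shift}.

\begin{lemma}\label{le:sec}
The protocol is a $(\Pr[\Bad],\ \frac1{2m}+\frac1q+\Pr[\Bad])$-SKA protocol, where $\Pr[\Bad]$ is maximized over adversaries.
\end{lemma}

\begin{proof}
Fix a value of $Z^+$ outside $\Bad$. For $0\le e\le N$, let $E_e$ be the set of Alice's $eh$ slots in the first $e$ live exchanges. Let $Q$ be the set of parity slots that Eve reads. Let $W_e\in\mathcal W$ be the space of vectors that are supported on $(P\cup E_e)\setminus S$ and annihilated by the forms of $Q$. This support is contained in the set $J$ that corresponds to $e$, by Lemma~\ref{le:base}. The forms of fresh slots in $S_r$ vanish on $W_e$ too. Thus Lemma~\ref{le:shift} applies to every matrix with columns in $W_e$.

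First, $\dim W_0\ge|P\setminus S|-|Q|\ge|P|-t\ge h+1$, so $G_1W_0=\bF_q$. Shifting column $0$ shows that $\theta$ is uniform. The levels are fixed and differ by at most one. The two values of $c$ can therefore differ only if $\theta\equiv\max\{\lambda_A,\lambda_B\}\pmod{2m}$. This has probability at most $\frac1{2m}+\frac1q$, which proves reliability.

Next, consider an exchange that is not live. Either Bob's round is not good, or Alice's round is fresh and not good. Choose such a round in each of the $L-N$ exchanges that are not live. By Lemma~\ref{le:hist}(b), the chosen rounds contain at least $(L-N-1)h$ written slots. These slots, the set $Q$, and the set $(P\cup E_e)\cap S$ are pairwise disjoint subsets of $S$. For $e\ge N-m-1$ we obtain
\begin{align*}
\dim W_e&\ge|P|+eh-|(P\cup E_e)\cap S|-|Q|\\
&\ge n-2Lh+eh-t+(L-N-1)h\\
&\ge n-t-(L+m+2)h=k+h.
\end{align*}
Hence $G_kW_e=\bF_q^k$. Now condition on $\theta$ as well, which fixes each party's $e$. Shifts of columns $1,\dots,s$ by vectors of $W_e$ preserve $\theta$, and they translate that party's key by an arbitrary element of $\bF_q^{ks}$. So each key is uniform given $Z^+$ outside $\Bad$. This proves secrecy.

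Finally, if Eve writes nothing, then $\Bad$ does not occur and every exchange is live. Both levels equal $2L-1$, so the keys are always equal. \qed
\end{proof}

\noindent{\bf Rate.}
A body has $u=s+1+4L+M$ field elements. A control symbol has $O(\log n)$ bits, with a constant that does not depend on $s$. We use the product of the two control alphabets in all rounds. Thus $\log|\Sigma|\le(s+c_0)\log q$ for a constant $c_0$ independent of $s$. The rate is at least $\frac{s}{s+c_0}\cdot\frac kn$, which exceeds $R-\xi$ for a suitable constant $s$ and all large $n$. With Lemmas~\ref{le:bad} and~\ref{le:sec}, this proves Theorem~\ref{thm:prot}.

\subsection{Proof of Theorem \ref{thm:main}}

Sending a uniform key with the code of Proposition~\ref{pr:awtp} approaches the rate $R_1$ in one round, with vanishing error. If $\rho+\rho_w\ge1$, then $t+w\ge n$, and Theorem~\ref{thm:cycle} gives (i).

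For (ii), note that $1-\rho-\rho_w\le R_1$. So the maximum in (\ref{eq:Cld}) is unchanged if $1/(\delta\ell)$ is replaced by $\beta=\min\{1,1/(\delta\ell)\}$. Let $g$ be the largest integer with $(2g+2)\delta<1$. Then $g\ge0$ and $2g\ge1/\delta-4$, which gives
\[
\frac{2g}{\ell+1}\ge\beta-\frac5\ell.
\]
As $\epsilon_n\to0$, the quantity $\gamma$ in Theorem~\ref{thm:chain} stays bounded away from zero. Dividing that bound by $n$ proves the upper bound in (\ref{eq:Cld}).

For the lower bound we may assume that $\delta\ell\ge1$, and that $\ell$ exceeds a constant depending on $\rho$ and $\rho_w$. Take $L=\lfloor(\ell-1)/2\rfloor$ and $m=\lfloor1/(2\delta)\rfloor+1$. Then $1/(2m)<\delta$, the first hypothesis of Theorem~\ref{thm:prot} holds, and
\[
R=1-\rho-\frac{\rho_w}{2}\Big(1+\frac{2m+9}{2L-3}\Big),\qquad
\frac{2m+9}{2L-3}\le\frac{1/\delta+11}{\ell-5}\le\frac1{\delta\ell}+\frac{16}{\ell-5}.
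\]
If $R>0$ we apply Theorem~\ref{thm:prot}, and otherwise $\sfC(\ell,\delta)\ge R$ is trivial. This proves (\ref{eq:Cld}).

The upper bound in (\ref{eq:C}) is Theorem~\ref{thm:chain} with $g=0$. The lower bound follows from (\ref{eq:Cld}) by taking $\delta=\ell^{-1/2}$ and letting $\ell$ grow slowly enough with $n$.

For (iii), we may assume $\delta_n\ge n^{-2}$, since $\ell_n\le n$. Fix $0<\eta<1$ and take $g=\lfloor(1-\eta)/(2\delta_n)\rfloor$. Then $\gamma\ge\eta-o(1)$ and $2g/(\ell_n+1)\ge1-\eta-o(1)$. By Theorem~\ref{thm:chain} the rate is at most $R_1+\eta$, and $\eta$ is arbitrary. \qed

\section{Concluding remarks}

We determined the large-alphabet secret key capacity of the channel of \cite{SW16} under a total budget, for a fixed speaking order and strong reliability. Where interaction helps, the loss relative to $1-\rho$ has two parts. The term $\rho_w/2$ arises because Eve can make the last $\rho_wn$ symbols useless by silencing the party who speaks less there. The term $\rho_w/(2\delta\ell)$ pays for agreeing on where the useful part of the conversation ended.

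Several questions remain. Our alphabets grow with $n$, and the capacity over a fixed alphabet is open. For small $\ell$, the $O(1/\ell)$ term leaves the exact value of $\sfC(\ell,\delta)$ undetermined. Finally, both attacks use the fixed speaking order, and we do not know whether an adaptive order can do better.

\appendix

\section{Proof of Lemma \ref{le:bad}}\label{ap:bad}

For each round, a given body is evaluated at most once by the sender and fewer than $2L$ times by the receiver. So over the whole protocol, its two copies are evaluated at no more than $M=2L(2L+1)$ points of $\Omega$.

\medskip
\noindent{\em Event (B1).}
The point $\alpha_p$ is drawn after the bodies and records in question are fixed. There are $O(n)$ pairs of bodies, each colliding with probability at most $u/|\Omega|$. There are $O(1)$ pairs of reports, each colliding with probability at most $d/|\Omega|$. The total is $O(n/q)$.

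\medskip
\noindent{\em Event (B2).}
Fix $p$ and $j\in\pre(p)$. Run the protocol until the candidates of round $p$ have been listed, and stop early if Eve touches $j$. This experiment uses $F_j$ only through its stored values and at most $M$ evaluations in $\Omega$. By the masking property, we may answer these evaluations with an independent random function without changing the distribution.

After this change, the key $(a,b)=(a_{j,p},b_{j,p})$ enters the experiment only through the sent tag $\tau=\hash_a(H_p)+b$. Since $b$ is uniform, $a$ is uniform given $H_p$, $\tau$ and the list of candidates. Both copies of $F_j$ hold the same key. So a candidate with report $H\ne H_p$ and $j$-th tag $\tau'$ passes only if
\[
\hash_a(H)-\hash_a(H_p)=\tau'-\tau,
\]
which has probability at most $d/q$. Summing over $j$, $p$ and the candidates gives $O(n^2/q)$.

\medskip
\noindent{\em Event (B3).}
Fix the bodies of the opening. Modify Eve so that she stops just before exceeding $t'$ reads or $w'$ writes in the opening. When at least $(L-1)h$ slots outside $P$ are written, the original Eve stays within these limits, so the two behave identically in the opening.

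With the bodies fixed, the modified Eve is an admissible adversary for the AWTP code, and the encoded message is a function of $\alpha_0$. Decoding therefore fails with probability $o(1)$. Her view, and hence her errors on the bodies, are independent of $\alpha_0$. The probability that some nonzero error polynomial vanishes at $\alpha_0$ is thus at most $nu/|\Omega|$.

\medskip
Since $q\ge n^3$, all three probabilities are $o(1)$. If nothing is written, all slots are intact and each list contains only the pair that was sent, so none of the events can occur. \qed

\section{Proof of Lemma \ref{le:shift}}\label{ap:shift}

Fix $Z^+=z$. For each slot $i$ of Alice, $z$ determines its linear form $\phi_i$. It also determines the set $\Omega_i\subseteq\Omega$ of at most $M$ points at which a copy of $F_i$ is evaluated.

Choose a polynomial $\Delta_i$ of degree less than $u$ that vanishes on $\Omega_i$ and at the points that store keys, and that takes the values $\phi_i(V)$ at the points that store the payload. These are at most $u$ interpolation conditions, so $\Delta_i$ exists. For $i\in S_r$ we have $\phi_i(V)=0$, and we take $\Delta_i=0$.

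Take an execution with $Z^+=z$. Replace $X$ by $X+V$, replace each body $F_i$ sent by Alice by $F_i+\Delta_i$, and keep all other random choices. By induction on the rounds, the following do not change: the stored keys, the evaluations, the control symbols, the symbols that Eve reads, her errors, and Alice's choices of type and of $Y$. Here we use that errors are additive, so the received copy of $F_i$ also changes by $\Delta_i$. The new payload of slot $i$ is $\phi_i(X+V)$, as the protocol requires. The result is therefore a valid execution with $Z^+=z$.

The map is a bijection, with inverse given by subtracting $V$ and the $\Delta_i$. It preserves probability, because $X$ is uniform and each body is drawn uniformly from exactly $q^M$ polynomials. Hence $\Pr[X=x,\,Z^+=z]=\Pr[X=x+V,\,Z^+=z]$ for every $x$. \qed

\end{document}
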